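\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{indentfirst}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sv}[1]{\langle #1\rangle}
\newcommand{\vs}[1]{[\![ #1 ]\!]}
\newcommand{\dd}{\,\mathrm{d}}

\title{A two-thirds law for optimal routing in polling systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a cyclic polling system with $N$ queues, exhaustive service and Poisson arrivals. Service times and switch-over times have general distributions with finite second moments, the same for all queues. Each arrival must be routed to a queue. The waiting cost rates are positive and depend on the position of the queue relative to the server, and the busy queue is not the cheapest. We show that, as the load $\rho$ tends to one, the minimal cost exceeds that of an $M/G/1$ queue charged at the cheapest rate by an amount of exact order $(1-\rho)^{-2/3}$. If the cheapest positions are $m,2m,\dots,Mm$, which covers both a unique cheapest position and equal costs in all idle queues, we find the exact constant, a policy that attains it, and the limiting queue length distribution under every policy that does so. For two queues without switch-over times, Adan, Kulkarni, Lee and Lefeber conjectured that a linear switching curve is socially optimal. We disprove this. An asymptotically optimal switching curve must follow a power law with exponent $3/2$, and the line that is optimal for the fluid model is suboptimal already in the leading term of the cost. With exponential service times, the Nash equilibria of the two-queue model are asymptotically as expensive as the worst policy.\\

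\noindent
{\it Keywords:} Customer routing; fluid model; heavy traffic; polling system; price of anarchy; safety stock; social optimum; switching curve.\\

\noindent{\it 2020 Mathematics subject classification:} Primary 60K25; Secondary 90B22, 93E20.
\end{abstract}

\section{Introduction}

In a polling system one server attends to several queues in turn. Such systems are standard models for production lines, communication networks and order picking; see Takagi~\cite{T86}, Levy and Sidi~\cite{LS90} and Boon et al.~\cite{BM11}. Their heavy-traffic behavior has been studied by, among others, Coffman et al.~\cite{CPR95}. Asymptotic methods have also been used to control the server, for example by Reiman and Wein~\cite{RW98} in heavy traffic and by Hu et al.~\cite{HDP22} for large switch-over times.

Much less is known when it is the customers who are controlled. Sharafali et al.~\cite{SC04} optimize over static randomized routing rules. Boon et al.~\cite{BW10} let the arrival rates depend on the location of the server, and Perel et al.~\cite{PPY20} analyze a two-queue system in which arrivals join the shortest queue and the server attends the longest. The work closest to this paper is that of Adan, Kulkarni, Lee and Lefeber~\cite{AKLL}. They consider two queues with exponential service times and no switch-over times. Waiting costs $c$ per unit time in the busy queue (where the server is) and $d$ in the idle queue. For $c>d$ they prove that it is optimal in the fluid model to route to the busy queue when $j>\alpha i$. Here $i$ and $j$ are the contents of the busy and the idle queue, $\rho$ is the load, and
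\begin{equation}\label{eq:alpha}
\alpha=\frac{2\rho}{-1+\rho+\sqrt{(1-\rho)(1+3\rho)}} .
\end{equation}
They observe numerically that this line is close to the socially optimal policy of the stochastic model, and in the preprint version they conjecture that a linear switching curve is socially optimal. More queues, general service times and switch-over times are left open there.

In this paper we determine the heavy-traffic behavior of the routing problem with these three extensions together. Let $L$ be the mean number of customers in the corresponding $M/G/1$ queue, let $c$ be the cost rate in the busy queue, and let $d\in(0,c)$ be the smallest cost rate. Service and switch-over times need only have finite second moments, but their distributions may not depend on the queue. The results are as follows.

\begin{enumerate}
\item[i.] {\em Optimal cost.} The minimal cost $J^*$ exceeds $dL$ by an amount of exact order $(1-\rho)^{-2/3}$. If the cheapest positions are $m,2m,\dots,Mm$ steps ahead of the server, we obtain the constant and a simple policy that attains it (Theorem~\ref{th:main}). For the model of \cite{AKLL},
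\[
J^*=\frac{d\rho}{1-\rho}+\frac{3^{1/3}\,\Gamma(5/3)\,(c-d)+o(1)}{(1-\rho)^{2/3}} .
\]
\item[ii.] {\em Optimal policies.} For the same cost structures, all asymptotically optimal policies have the same explicit limiting queue length distribution (Theorem~\ref{th:law}). For two queues without switch-over times this determines the switching curve (Theorem~\ref{th:curve}). With exponential service times it is $j\sim i^{3/2}/\sqrt3$ for $j$ of order $1/(1-\rho)$. No straight line is optimal when $\rho$ is close to one.
\item[iii.] {\em Fluid policy.} For two queues without switch-over times, the line $j=\alpha i$ keeps a fraction $0.277\ldots$ of the customers in the busy queue in the limit, whereas the optimal fraction tends to zero (Theorem~\ref{th:fluid}).
\item[iv.] {\em Individually optimal policies.} In the model of \cite{AKLL} the same fraction tends to one under every Nash equilibrium policy, so the price of anarchy tends to $c/d$ (Theorem~\ref{th:nash}).
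\end{enumerate}

The following heuristic, for two queues without switch-over times, explains the exponent. Let the service times have mean $1$ and second moment $\sigma^2$. The controller would like to keep nearly all customers, say $y$ of them, in the idle queue. To hold the server at the other queue, it admits arrivals there up to some level $b$. The busy queue then behaves as a reflected random walk. It has average length $2b/3$ and empties after a mean time $b^2/\sigma^2$. At that moment the long queue becomes busy, and clearing it costs about $(c-d)y^2/2$. The extra cost per unit time is thus $c-d$ times
\[
\frac{2b}{3}+\frac{\sigma^2y^2}{2b^2}.
\]
This is minimal at $b=(3\sigma^2y^2/2)^{1/3}$, where it equals $b$, and $y$ is of order $1/(1-\rho)$. The fluid model misses the effect, because it ignores that the busy queue can empty by chance.

A cube-root balance of this kind is familiar from the cash management model of Miller and Orr~\cite{MO66}. That fluid policies may need safety stocks is also well known; see Meyn~\cite{M05}. Our lower bound uses limits of occupation measures, in the spirit of Kurtz and Stockbridge~\cite{KS01}, although no result from that theory is needed. Switch-over times are handled through the decomposition of Fuhrmann and Cooper~\cite{FC85}. No structural property of optimal policies is assumed.

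Section~\ref{sec:mod} describes the model. Section~\ref{sec:up} constructs the policy and bounds its cost, and Section~\ref{sec:low} proves the matching lower bound. The form of the optimal policies is derived in Section~\ref{sec:pol}. Sections~\ref{sec:fluid} and~\ref{sec:nash} treat the fluid policy and the Nash equilibria, and Section~\ref{sec:con} concludes with an example.

\section{Polling Model}\label{sec:mod}

A single server visits $N\ge2$ queues in cyclic order and serves each exhaustively. Customers arrive in a Poisson stream of rate $\rho<1$, and we put $\eps=1-\rho$. Service times are i.i.d.\ with mean $1$ and finite \emph{second moment} $\sigma^2\ge1$. Switch-over times are i.i.d.\ with mean $r\ge0$ and finite second moment. These sequences and the arrival process are independent. When the system is empty the server waits where it is.

The \emph{busy queue}, or position $0$, is the queue where the server is or to which it is switching. Position $k$ is the queue $k$ steps further along the cycle. Each customer in position $k$, including the one in service, costs $c_k$ per unit time. Let
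\[
c=c_0,\qquad d=\min_{1\le k<N}c_k,\qquad \cS=\{1\le k<N:\ c_k=d\}.
\]
We assume that $c>d\ge0$, and that $d>0$ if $r>0$. (If $c\le d$, Lemma~\ref{lem:dec} below shows that it is optimal to send everyone to the busy queue.) Let $Q_k$ be the number of customers in position $k$, and put
\[
X=Q_0,\qquad Y=\sum_{k\in\cS}Q_k,\qquad Z=\sum_{k}Q_k .
\]

A \emph{cycle} runs from one arrival at an empty system to the next. A \emph{policy} assigns each arrival to a queue. It may be randomized and may use the entire past of the current cycle, but not the future. All stationary policies are thus included. We say that a policy has \emph{switching curve} $f$ if a customer who arrives during a service joins the busy queue exactly when $X<f(Y)$, where $f:[0,\infty)\to(-\infty,\infty]$ is non-decreasing.

Let $J$ be the long-run average cost of a policy and $J^*$ its infimum over all policies. The \emph{excess cost} is
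\[
\Delta=J-dL,\qquad\text{where } L=\rho+\frac{\rho^2\sigma^2}{2\eps},
\]
and $\Delta^*=J^*-dL$. We let $\eps\to0$ with everything else fixed. Constants $C$, $C_\delta$ and those implied by $O(\cdot)$ depend neither on $\eps$ nor on the policy.

A \emph{visit} consists of a switch-over followed by the services, possibly none, at the queue reached. The first visit of a cycle has no switch-over. For visit $v$, let $w_v$ be the value of $X$ when the server is ready to start serving. Let $y_v$ and $z_v$ be the values of $Y$ and $Z$ at the end of the visit, before the positions are relabeled. We use two kinds of long-run rates. If $T$ is the length of a cycle, then
\[
\sv{F}=\frac1{E T}\,E\sum_{\text{services}}F,\qquad \vs{F}=\frac1{E T}\,E\sum_{\text{visits}}F .
\]
Both sums run over one cycle, and in the first $F$ is evaluated at the start of each service. Finally, let $A$ be the number of arrivals during a service and $\eta=1-A$. Then $\eta$ is independent of the past at the start of the service, and
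\begin{equation}\label{eq:eta}
\eta\le1,\qquad E\eta=\eps,\qquad E\eta^2=\eps+\rho^2\sigma^2\le\sigma^2 .
\end{equation}
The next three lemmas collect the basic properties of the model.

\begin{lemma}\label{lem:fin}
Under every policy, the length of a cycle and its numbers of services and visits have finite means. Moreover,
\[
\sv{1}=\rho,\qquad \vs{z}\le N,\qquad \vs{1}\le N,\qquad r\vs{1}\le(1+r)\eps .
\]
\end{lemma}

\begin{proof}
A customer who joins position $k$ is present at the ends of exactly $k\le N-1$ visits. Stop the cycle after at most $n$ steps, a step being a service or a switch-over. Let $n_a,n_s,n_w$ be the expected numbers of arrivals, services and switch-overs. Then $n_s\le n_a=1+\rho(n_s+rn_w)$, so $\eps n_a\le1+rn_w$.

The expected number of switch-overs that start with more than $H$ customers present is at most $Nn_a/H$. If a switch-over starts with at most $H$ customers present, then with probability at least some $p(H)>0$ nobody arrives before the system empties, which takes fewer than $N$ switch-overs. Hence $n_w\le Nn_a/H+N/p(H)$. Taking $H>Nr/\eps$ bounds $n_a$, $n_s$ and $n_w$ uniformly in $n$. This proves finiteness, and $\sv1=\rho$ follows.

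Every visit of a cycle but the last has $z_v\ge1$. Together with the first sentence of the proof, this gives the bounds on $\vs z$ and $\vs1$. The server is switching or waiting a fraction $\eps$ of the time, so $r(\vs1-1/ET)+1/(\rho ET)=\eps$. This gives the last bound.
\end{proof}

Let $Z^*$ be the number of customers found by a typical arrival who finds the server not serving. Let $Z^0$ be an independent copy of the number present at the start of a service in the $M/G/1$ queue. By the classical heavy-traffic theorem of Kingman~\cite{K61},
\begin{equation}\label{eq:king}
\eps Z^0\Rightarrow\xi,\qquad\text{where $\xi$ is exponential with mean $\sigma^2/2$.}
\end{equation}
Since $EZ^0=L+\eps$, the means converge as well, so $\eps Z^0$ is uniformly integrable. The first statement of the next lemma is the Fuhrmann--Cooper decomposition~\cite{FC85}; we include its short proof.

\begin{lemma}\label{lem:dec}
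Under every policy, $Z$ at the start of a service is distributed as $Z^0+Z^*$, and the time average of $Z$ is $L+EZ^*<\infty$. Furthermore, $EZ^*\le C\Delta$ and
\begin{equation}\label{eq:cost}
\Delta=\sum_k(c_k-d)\sv{Q_k}+\frac{dr}{\eps}\vs z+O(1),
\end{equation}
where the $O(1)$ term is nonnegative.
\end{lemma}

\begin{proof}
Let $Z^s$ be the number present at the start of a service, and let $0<u<1$. A service multiplies $u^Z$ by $u^{A-1}$, and an arrival outside a service multiplies it by $u$. These events occur at rates $\rho$ and $\rho\eps$, and the increments of $u^Z$ over a cycle add up to zero. Hence
\[
Eu^{Z^s}\,\big(Eu^{A-1}-1\big)=\eps(1-u)\,Eu^{Z^*}.
\]
The same identity holds for the $M/G/1$ queue with $Z^*=0$, and the first statement follows. A departure leaves $Z^s+A-1$ customers behind. By level crossing and PASTA this is distributed as $Z$ in steady state, which gives the time average of $Z$. Therefore
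\[
\Delta=d\,EZ^*+\sum_k(c_k-d)\bar Q_k,
\]
where $\bar Q_k$ is the time average of $Q_k$. This gives $EZ^*\le\Delta/d$ if $r>0$, while $Z^*=0$ if $r=0$.

By PASTA, $\eps EZ^*$ is the time average of $Z\,1\{\text{the server is switching}\}$. It equals $r\vs z$ plus a contribution from the customers who arrive during the current switch-over. That contribution is zero if $r=0$, and at most $C\vs1=O(\eps)$ if $r>0$. In particular $\eps EZ^*=O(1)$. Finally, $0\le\bar Q_k-\sv{Q_k}\le\sigma^2/2+\eps EZ^*$, and \eqref{eq:cost} follows.
\end{proof}

\begin{lemma}\label{lem:visit}
After $i\ge0$ services of visit $v$ we have $X\ge w_v-i$, and $X$ takes each of the values $1,\dots,w_v$ at the start of some service of the visit. Hence $\vs w\le1$ and $\vs{w^2}\le2\sv X<\infty$. If the policy has switching curve $f$, then after $i$ services
\[
X=w_v-i\qquad\text{or}\qquad X<f(Y)+1 .
\]
\end{lemma}

\begin{proof}
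The first statements hold because $X$ falls by at most one per service. For the last one, $X=w_v-i$ as long as nobody has joined the busy queue since service began. Just after a customer joins it we have $X<f(Y)+1$. This inequality persists, since $Y$ does not decrease during the services of a visit.
\end{proof}

The results are expressed through the following quantities. For $m>0$ and $M\ge1$ let
\begin{equation}\label{eq:B}
\kappa(t)=\frac{t^2}{2M^2}+at,\quad a=\frac{mrd}{c-d},\qquad B(t)=\big(3\sigma^2\kappa(t)\big)^{1/3},\qquad \Lambda(m,M)=(c-d)\,EB(\xi).
\end{equation}
The function $\kappa$ is the scaled price of letting the busy queue run empty when $t/\eps$ customers are present. Its first term pays for clearing one of $M$ long queues, and its second for the capacity lost in $m$ switch-overs.

\section{Safety Stock Policy}\label{sec:up}

In this section $m$ and $M$ are positive integers such that $\{m,2m,\dots,Mm\}\subseteq\cS$. Define
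\begin{gather*}
K(y)=\frac{\kappa(\eps y)}{\eps^2}=\frac{y^2}{2M^2}+\frac{ay}{\eps},\qquad b_1=(3\sigma^2K)^{1/3},\qquad b_2=(2\eps K)^{1/2},\\
b(y)=\min\{y/M,\ b_1(y)+b_2(y)\}.
\end{gather*}
The \emph{safety stock policy} routes customers as follows.
\begin{enumerate}
\item[i.] An arrival during a service joins the busy queue if $X<b(Y)$. Otherwise she joins the shortest of the queues in positions $m,2m,\dots,Mm$, and the nearest one in case of a tie.
\item[ii.] An arrival during a switch-over joins the first non-empty queue that the server will reach.
\item[iii.] An arrival at an empty system joins the busy queue.
\end{enumerate}

Call a visit \emph{active} if it contains a service, and write $\vs{\cdot}'$ for $\vs\cdot$ restricted to active visits. By induction, during services all customers outside the busy queue are in positions $m,\dots,Mm$, and
\begin{equation}\label{eq:order}
Q_m\ge Q_{2m}\ge\dots\ge Q_{Mm}.
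\end{equation}
Successive active visits of a cycle are therefore $m$ switch-overs apart. Arrivals during switch-overs occur at rate at most $\eps$, so $\vs z\le m\vs y'+m\eps$. Thus \eqref{eq:cost} gives
\begin{equation}\label{eq:cost2}
\frac{\Delta}{c-d}\le\sv X+\frac a\eps\vs y'+C .
\end{equation}

The function $\sqrt K$ is concave, and hence so are $b_1$, $b_2$ and $b$. Since $b$ is non-decreasing and $0\le b(y)\le y$, it is subadditive and has Lipschitz constant at most $1$. Put $\ell=1+\sqrt{r/\eps}$. By Lemma~\ref{lem:fin},
\begin{equation}\label{eq:ell}
\ell^2\,\vs1\le C .
\end{equation}
We have $b_1(y)\le C(y^{2/3}+\ell^{2/3}y^{1/3})$ and $b_2(y)\le C(\sqrt\eps\,y+\sqrt y)$. So for every $\delta>0$ and all sufficiently small $\eps$,
\begin{equation}\label{eq:sub}
b_1(y)+b_2(y)\le\delta y+C_\delta\ell,\qquad y\ge0 .
\end{equation}

The first lemma shows that the price $K$, paid whenever the busy queue empties, is covered by the amount by which $X$ stays below $b(Y)$.

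\begin{lemma}\label{lem:stock}
Under the safety stock policy, $\vs{K(y)}'\le\sv{(b(Y)-X)^+}+C\ell$ for small $\eps$.
\end{lemma}

\begin{proof}
Let $\psi(s)=0$ for $s\le0$, and
\[
\psi(s)=\frac{\sigma^4}{4\eps^3}\Big(\frac{\omega^2}{2}-\omega+1-e^{-\omega}\Big),\qquad \omega=\frac{2\eps s}{\sigma^2},\qquad s>0 .
\]
Then $\psi$ is non-decreasing, convex and twice continuously differentiable. It satisfies $\eps\psi'+\frac12\sigma^2\psi''=s^+$, and $0\le\psi'''\le2$ away from the origin. By Taylor's formula and \eqref{eq:eta},
\begin{equation}\label{eq:psi}
E\psi(s+\eta)-\psi(s)\le s^++\tfrac13 .
\end{equation}

Now follow $s=b(Y)-X$ through a service. An arrival lowers $s$ by one if $s>0$, and raises it by at most one if $s\le0$. The departure raises $s$ by one. Hence the value $s'$ after the service satisfies $s'\le\max\{s+\eta,2\}$, so that
\[
\psi(s')-\psi(s)\le\psi(s+\eta)-\psi(s)+\psi(2),\qquad \psi(2)\le\tfrac83 .
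\]
At the first service of a visit, \eqref{eq:order} gives $X\ge Y/M\ge b(Y)$, so $\psi(s)=0$. At the end of the visit, $s=b(y)$. We sum over the services of a cycle and take expectations term by term. This is allowed because $|\psi(s+\eta)-\psi(s)|\le|\eta|(Z+1)/\eps$ and $\sv Z<\infty$. By \eqref{eq:psi},
\begin{equation}\label{eq:psi2}
\vs{\psi(b(y))}'\le\sv{(b(Y)-X)^+}+3 .
\end{equation}

It remains to compare $\psi(b(y))$ with $K(y)$. For $s\ge0$ we have $\psi(s)\ge s^3/(3\sigma^2+2\eps s)$. Indeed, this is equivalent to $\omega^2-4\omega+6-(6+2\omega)e^{-\omega}\ge0$, and the left side is convex and vanishes at $0$ together with its derivative. For $s=b_1+b_2$ we have
\[
s^3-b_2^2s=sb_1(b_1+2b_2)\ge b_1^3,
\]
that is, $s^3\ge(3\sigma^2+2\eps s)K$. Thus $\psi(b(y))\ge K(y)$ unless $y/M<b_1(y)+b_2(y)$. In that case \eqref{eq:sub} with $\delta=1/(2M)$ gives $y\le C\ell$, and so $K(y)\le C\ell^3$. The lemma now follows from \eqref{eq:psi2} and \eqref{eq:ell}.
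\end{proof}

The second lemma shows that the $M$ long queues are well balanced.

\begin{lemma}\label{lem:bal}
Under the safety stock policy, for every $\delta>0$ and all sufficiently small $\eps$,
\[
\vs{w^2}\le\frac{1+\delta}{M^2}\,\vs{y^2}'+C_\delta .
\]
\end{lemma}

\begin{proof}
Number the active visits of a cycle $j=0,1,\dots$, and write $\|F\|^2=\vs{F^2}'$. Let $e_j$ be the number of arrivals during the $m$ switch-overs leading to visit $j$, with $e_0=0$. Let $D_j=(y_{j-1}-y_j)^+$ for $j\ge1$, and $D_j=0$ for $j\le0$.

We have $w_0=1$. For $j\ge1$, consider the last customer who joined the queue of visit $j$ before those $m$ switch-overs. She arrived during visit $j-i$ for some $1\le i\le M$, and she chose a shortest queue among $M$. Hence
\[
w_j\le1+e_j+\frac{y_{j-i}}M\le1+e_j+\frac1M\Big(y_{j-1}+\sum_{l=1}^{M-1}D_{j-l}\Big).
\]
By Minkowski's inequality and Lemma~\ref{lem:fin},
\begin{equation}\label{eq:mink}
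\|w\|\le\|y\|/M+\|D\|+C .
\end{equation}

Let $V_j$ be the sum of $\eta$ over the first $w_j$ services of visit $j$. After these services $Z\ge y_{j-1}-V_j$. At the same moment $Y\le y_j$, and $X\le b(y_j)+1$ by Lemma~\ref{lem:visit}. Therefore $D_j\le|V_j|+b(y_j)+1$. Given the past, $V_j$ has second moment at most $\sigma^2w_j+\eps^2w_j^2$, so $\|V\|\le\sigma+\eps\|w\|$. By \eqref{eq:sub} and \eqref{eq:ell}, $\|b(y)\|\le\delta\|y\|+C_\delta$. Since $\|w\|<\infty$, substitution in \eqref{eq:mink} gives
\[
(1-\eps)\|w\|\le(1/M+\delta)\|y\|+C_\delta .
\]
Squaring and adjusting $\delta$ completes the proof.
\end{proof}

With these two lemmas we can bound the cost.

\begin{theorem}\label{th:up} {\bf (Upper Bound)}
If $\{m,2m,\dots,Mm\}\subseteq\cS$, then the safety stock policy satisfies $\limsup_{\eps\to0}\eps^{2/3}\Delta\le\Lambda(m,M)$.
\end{theorem}

\begin{proof}
Put $G=\sv{(b(Y)-X)^+}$, so that $G\le\sv{b(Y)}$. By Lemma~\ref{lem:visit}, the sum of $(X-b(Y)-1)^+$ over the services of a visit is at most $w^2/2$. Hence
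\[
\sv X\le\sv{b(Y)}-G+\tfrac12\vs{w^2}+1 .
\]
Insert this in \eqref{eq:cost2}, and apply Lemma~\ref{lem:bal} and then Lemma~\ref{lem:stock}:
\[
\frac{\Delta}{c-d}\le\sv{b(Y)}-G+(1+\delta)\vs{K(y)}'+C_\delta\le(1+\delta)\sv{b(Y)}+C_\delta\ell .
\]
By Lemma~\ref{lem:dec}, the subadditivity of $b$ and \eqref{eq:sub},
\[
\sv{b(Y)}\le Eb(Z^0+Z^*)\le Eb(Z^0)+C\delta\Delta+C_\delta\ell .
\]
Here $\Delta<\infty$ and $\ell=O(\eps^{-1/2})$. Moreover,
\[
\eps^{2/3}b(y)\le B(\eps y)+\eps^{1/6}\sqrt{2\kappa(\eps y)},
\]
and both $B$ and $\sqrt\kappa$ grow at most linearly. So $\limsup\eps^{2/3}Eb(Z^0)\le EB(\xi)$ by \eqref{eq:king} and uniform integrability. Let $\eps\to0$ and then $\delta\to0$.
\end{proof}

\begin{remark}
{\rm
For $N=2$ and $r=0$ we have $b(y)=\min\{y,\ \sqrt\eps\,y+(3\sigma^2y^2/2)^{1/3}\}$. Since $\alpha\sqrt\eps\to1$, the term $\sqrt\eps\,y$ is asymptotically the fluid line $y/\alpha$. The other term is the safety stock, and it is the larger of the two when $y$ is of order $1/\eps$.
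}
\end{remark}

\section{Socially Optimal Cost}\label{sec:low}

We now show that no policy does better. We first derive constraints on the limiting behavior of an arbitrary sequence of policies. They will be used again, on a different scale, in Section~\ref{sec:fluid}.

\subsection{Limiting Measures}

Take a sequence $\eps\to0$, a policy for each $\eps$, and numbers $h=h_\eps$ with $h\to0$ and $\eps/h\to0$. Let $P_\eps$ be the distribution of $(hX,\eps Y)$ at the start of a service, viewed on $[0,\infty]\times[0,\infty)$ with coordinates $(x,t)$. Let $\nu_\eps$ be the measure on $(0,\infty)$ given by
\[
\int\chi\dd\nu_\eps=h^{-2}\,\vs{\chi(\eps y)1\{y>0\}} .
\]
Assume that
\begin{equation}\label{eq:tight}
\eps Y\text{ is tight}\qquad\text{and}\qquad\sup_\eps\int t^2\dd\nu_\eps<\infty .
\end{equation}
Then there is a subsequence along which $P_\eps$ converges weakly to some $P$, and $\int\chi\dd\nu_\eps\to\int\chi\dd\nu$ for every bounded continuous $\chi$ that vanishes near $0$. Here $\nu$ is a measure with $\int t^2\dd\nu<\infty$. We call $(P,\nu)$ a \emph{limit pair}.

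A \emph{test function} is a bounded continuous function $\Psi$ on $[0,\infty)^2$ that vanishes for all large $x$ and for all small $t$, and for which $\Psi_{xx}$ is bounded and uniformly continuous. For example, if $g$ is smooth with compact support in $[0,\infty)\times(0,\infty)$, then
\begin{equation}\label{eq:phi}
\varphi_g(x,t)=\int_x^\infty(u-x)\,g(u,t)\dd u
\end{equation}
is a test function whose second derivative in $x$ is $g$.

\begin{lemma}\label{lem:pair}
Let $(P,\nu)$ be a limit pair.
\begin{enumerate}
\item[i.] If the test function $\Psi$ is non-increasing in $x$ and non-decreasing in $t$, then
\begin{equation}\label{eq:key}
\frac{\sigma^2}2\int\Psi_{xx}\dd P\le\int\Psi(0,t)\dd\nu .
\end{equation}
\item[ii.] If $F:[0,\infty)\to[0,\infty)$ is continuous and non-decreasing, then
\[
\int_{t>0}(F(t)-x)^+\dd P\le\frac1{3\sigma^2}\int F^3\dd\nu\qquad\text{and}\qquad P(x=F(t),\ t>0)=0 .
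\]
\item[iii.] Let $N=2$ and $r=0$, and let the policies have switching curves $f_\eps$. If $t_0,u>0$ and $\liminf hf_\eps(t_0/\eps)>u$, then on $[0,u)\times(t_0,\infty)$
\begin{equation}\label{eq:dens}
P(\mathrm dx,\mathrm dt)=\frac{2x}{\sigma^2}\dd x\;\nu(\mathrm dt).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The variables $\eta^2$ are uniformly integrable, because $A$ is stochastically largest when $\rho=1$. A test function $\Psi$ has bounded $\Psi_x$, and $h\eps=o(h^2)$. So Taylor's formula and \eqref{eq:eta} give
\[
E\Psi(x-h\eta,t)-\Psi(x,t)=h^2\Big(\frac{\sigma^2}2\Psi_{xx}(x,t)+o(1)\Big),
\]
uniformly in $x\ge h$ and $t\ge0$. Consequently,
\begin{equation}\label{eq:tay}
h^{-2}\,\sv{\Psi(hX-h\eta,\eps Y)-\Psi(hX,\eps Y)}\to\frac{\sigma^2}2\int\Psi_{xx}\dd P ,
\end{equation}
where $\eta$ refers to the service that is starting. Let $(X',Y')$ be the state at the end of that service. Under every policy, $X'\le X-\eta$ and $Y'\ge Y$.

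i. By monotonicity, $\Psi\ge0$ and $\Psi(hX-h\eta,\eps Y)\le\Psi(hX',\eps Y')$. Hence the terms in \eqref{eq:tay} that belong to one visit add up to at most $\Psi(0,\eps y)$. This gives \eqref{eq:key}.

ii. Define
\begin{equation}\label{eq:Fn}
F_n(t)=\min\{F(\min\{t,n\}),\ nt-2\}.
\end{equation}
These functions increase with $n$, are at most $-1$ on $[0,1/n]$, and eventually equal $F$ on each compact subset of $(0,\infty)$. Let $\Phi$ be convex, twice continuously differentiable and zero on $(-\infty,-1]$. Then part i applies to $\Psi=\Phi(F_n(t)-x)$. Taking $\Phi(s)=(s^+)^3$ and letting $n\to\infty$ gives the first claim. Taking $\Phi''(s)=(1-|s|/\delta)^+$ with $\delta<1$ gives
\[
\frac{\sigma^2}2P(x=F_n(t))\le\delta\,(F(n)+1)\,\nu([1/n,\infty)).
\]
Letting $\delta\to0$ for each $n$ gives the second claim.

iii. Let $g$ be smooth with compact support in $[0,u)\times(t_0,\infty)$. We claim that for small $\eps$ every service satisfies
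\[
\varphi_g(hX',\eps Y')=\varphi_g(hX-h\eta,\eps Y).
\]
This is clear if no arrival joins the idle queue. If one joins it at a moment when it holds at least $t_0/\eps$ customers, then $X-\eta\ge X'\ge f_\eps(t_0/\eps)-1\ge u/h$, and both sides vanish. In the remaining case $\eps Y\le\eps Y'\le t_0+\eps$, and again both sides vanish.

The first service of a visit starts with $Y=0$, where $\varphi_g=0$. So the terms in \eqref{eq:tay} that belong to one visit add up to exactly $\varphi_g(0,\eps y)$. (A visit without services has $y=1$, and $\varphi_g(0,\eps)=0$.) Thus \eqref{eq:key} holds with equality for $\varphi_g$, that is,
\[
\frac{\sigma^2}2\int g\dd P=\iint xg(x,t)\dd x\dd\nu .
\]
This is \eqref{eq:dens}.
\end{proof}

\subsection{Lower Bound and Optimal Cost}

The next theorem holds for every set of cheapest positions.

\begin{theorem}\label{th:low} {\bf (Lower Bound)}
Let $\cS=\{s_1<\dots<s_M\}$ and $m=\min_i s_i/i$. Then $\liminf_{\eps\to0}\eps^{2/3}\Delta^*\ge\Lambda(m,M)$.
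\end{theorem}

\begin{proof}
Put $h=\eps^{2/3}$, so that $h^3=\eps^2$. Consider any sequence of policies for which $h\Delta$ has a finite limit $\Theta$. By Lemma~\ref{lem:dec}, $\sv{Z-Y}$ and $EZ^*$ are $O(\Delta)=o(1/\eps)$. Hence $\eps Y\Rightarrow\xi$ by \eqref{eq:king}.

Fix $H\ge0$. By Lemma~\ref{lem:visit}, the sum of $(X-H/h)^+$ over the services of visit $v$ is at least $\frac12((w_v-H/h)^+)^2$. The queue in position $s$ at the end of visit $v$ is served in visit $v+s$. So $y_v\le\sum_iw_{v+s_i}$, where $w=0$ beyond the end of the cycle. By the Cauchy--Schwarz inequality,
\[
\big((y_v-MH/h)^+\big)^2\le M\sum_{i=1}^M\big((w_{v+s_i}-H/h)^+\big)^2 .
\]
Summing over $v$ and multiplying by $h$, we get
\begin{equation}\label{eq:sweep}
\frac1{2M^2}\int\big((t-MH\eps/h)^+\big)^2\dd\nu_\eps\le\sv{(hX-H)^+} .
\end{equation}
With $H=0$ this completes the verification of \eqref{eq:tight}. Let $(P,\nu)$ be a limit pair.

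A customer who joins position $k$ is present at the ends of $k$ visits, in positions $k,k-1,\dots,1$. At most $k/m$ of these positions belong to $\cS$. Hence $\vs z\ge m\vs y$, and so
\begin{equation}\label{eq:sw}
\frac h\eps\,\vs z\ge m\int t\dd\nu_\eps .
\end{equation}
Write $hX=\min\{hX,H\}+(hX-H)^+$, and insert \eqref{eq:sweep} and \eqref{eq:sw} in \eqref{eq:cost}. Letting $\eps\to0$ and then $H\to\infty$ gives the first inequality in
\begin{equation}\label{eq:chain}
\begin{aligned}
\frac{\Theta}{c-d}&\ge\int x\dd P+\int\kappa\dd\nu\\
&\ge\int x\dd P+\int(B(t)-x)^+\dd P=\int\max\{x,B(t)\}\dd P\ \ge\ EB(\xi).
\end{aligned}
\end{equation}
The second inequality is Lemma~\ref{lem:pair}.ii with $F=B$, since $B^3=3\sigma^2\kappa$ and $P(t=0)=0$.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{th:main} {\bf (Two-Thirds Law)}
\begin{enumerate}
\item[i.] If $\cS=\{m,2m,\dots,Mm\}$, then as $\rho\to1$,
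\[
J^*=dL+\frac{\Lambda(m,M)+o(1)}{(1-\rho)^{2/3}},
\]
and the cost of the safety stock policy has the same expansion. If $r=0$, then
\[
\Lambda(m,M)=(c-d)\,\frac{\sigma^2}2\Big(\frac3{M^2}\Big)^{1/3}\Gamma(5/3).
\]
\item[ii.] For any other $\cS$, the quantity $(1-\rho)^{2/3}(J^*-dL)$ remains bounded away from $0$ and $\infty$ as $\rho\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case i the bounds of Theorems~\ref{th:up} and~\ref{th:low} coincide, and $E\xi^{2/3}=(\sigma^2/2)^{2/3}\Gamma(5/3)$. In case ii use Theorem~\ref{th:low}, and apply Theorem~\ref{th:up} to a single element of $\cS$.
\end{proof}

\begin{remark}
{\rm
Part i covers a unique cheapest position ($M=1$), equal costs in all idle queues ($m=1$, $M=N-1$), and every $\cS$ when $N\le3$. In these cases the cost rates of the other idle positions do not affect the constant. Switch-over times do not change the leading term $dL$, and they enter the excess cost at the same order as the clearing of long queues.
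}
\end{remark}

\section{Socially Optimal Policies}\label{sec:pol}

Call a sequence of policies with $\eps\to0$ \emph{asymptotically optimal} if $\Delta/\Delta^*\to1$. Socially optimal policies have this property, and so does the safety stock policy in case i of Theorem~\ref{th:main}. The next theorem shows that all such sequences behave alike.

\begin{theorem}\label{th:law} {\bf (Limiting Distribution)}
Let $\cS=\{m,2m,\dots,Mm\}$. Under every asymptotically optimal sequence of policies, the state at the start of a service satisfies
\[
\big(\eps^{2/3}X,\ \eps Y\big)\Rightarrow\big(B(\xi)\sqrt U,\ \xi\big),
\]
where $U$ is uniform on $(0,1)$ and independent of $\xi$.
\end{theorem}

\begin{proof}
Let $(P,\nu)$ be any limit pair with $h=\eps^{2/3}$. By Theorem~\ref{th:main}, equality holds throughout \eqref{eq:chain}. Hence $x\le B(t)$ almost surely under $P$, and
\begin{equation}\label{eq:eq}
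\int(B(t)-x)^+\dd P=\int\kappa\dd\nu<\infty .
\end{equation}
By Lemma~\ref{lem:pair}.ii the curve $x=B(t)$ has no mass. So $P$ is concentrated on
\[
R=\{(x,t):\ t>0,\ 0\le x<B(t)\}.
\]

Let $g$ be smooth with compact support in $R$. Then $\varphi_g$ from \eqref{eq:phi} also has compact support in $R$. Let $B_n$ be the approximation \eqref{eq:Fn} of $B$, and put
\[
\Psi=\frac{((B_n(t)-x)^+)^3}{3\sigma^2}+\theta\varphi_g .
\]
For large $n$ we have $B_n=B$ near the support of $\varphi_g$. On that support the first term has a negative $x$-derivative and a positive $t$-derivative, both bounded away from zero. Hence Lemma~\ref{lem:pair}.i applies to $\Psi$ for $|\theta|\le\theta_0$, where $\theta_0>0$ does not depend on $n$. Let $n\to\infty$ in \eqref{eq:key} and subtract \eqref{eq:eq}. This leaves
\[
\theta\,\frac{\sigma^2}2\int g\dd P\le\theta\iint xg(x,t)\dd x\dd\nu
\]
for both signs of $\theta$. Therefore \eqref{eq:dens} holds on $R$. Given $t$, the coordinate $x$ thus has density $2x/B(t)^2$ on $(0,B(t))$, and $t$ is distributed as $\xi$. This identifies $P$. As the limit pair was arbitrary, the whole sequence converges.
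\end{proof}

Since $E\sqrt U=2/3$, this limit accounts for two thirds of the excess cost. The other third is the term $\int\kappa\dd\nu$ in \eqref{eq:chain}, and is caused by the rare occasions on which the busy queue empties.

We now return to two queues without switch-over times. Here $m=M=1$ and $B(t)=(3\sigma^2t^2/2)^{1/3}$.

\begin{theorem}\label{th:curve} {\bf (Optimal Switching Curves)}
Let $N=2$ and $r=0$.
\begin{enumerate}
\item[i.] If policies with switching curves $f_\eps$ are asymptotically optimal, then for every $t>0$
\[
\frac{f_\eps(y)}{(3\sigma^2y^2/2)^{1/3}}\to1\qquad\text{at } y=t/\eps .
\]
\item[ii.] There are $\delta>0$ and $\rho_0<1$ such that, for $\rho>\rho_0$, every policy with an affine switching curve has $\Delta\ge(1+\delta)\Delta^*$. In particular, none of them is socially optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
i. Let $h=\eps^{2/3}$ and $t_0>0$. We must show that $hf_\eps(t_0/\eps)\to B(t_0)$. Let $P$ be the limit in Theorem~\ref{th:law}.

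Suppose first that $hf_\eps(t_0/\eps)\le u<B(t_0)$ along a subsequence. Choose $u'\in(u,B(t_0))$ with $u'>0$. The open set $W=(u',B(t_0))\times(t_0/2,t_0)$ has $P(W)>0$. For small $\eps$, a service that starts with $(hX,\eps Y)\in W$ has $X\ge f_\eps(Y)+1$. By Lemma~\ref{lem:visit}, such services of one visit have distinct values of $X$, so there are at most $B(t_0)/h$ of them. They occur only in visits with $\eps y>t_0/2$, which have rate $O(h^2)$ by \eqref{eq:tight}. Thus $P_\eps(W)\to0$, a contradiction.

Suppose next that $\liminf hf_\eps(t_0/\eps)>u>B(t_0)$ along a subsequence, and take a limit pair for it. Choose $t_1>t_0$ with $B(t_1)<u$. By Lemma~\ref{lem:pair}.iii, \eqref{eq:dens} holds on $[0,u)\times(t_0,t_1)$. This set has positive probability, so $\nu((t_0,t_1))>0$. But then $P$ gives mass to $(B(t_1),u)\times(t_0,t_1)$, where $x>B(t)$. This is again a contradiction.

ii. Otherwise there is an asymptotically optimal sequence with affine $f_\eps$. By part i, the strictly concave function $B$ is then a pointwise limit of affine functions on $(0,\infty)$, which is impossible.
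\end{proof}

\section{Fluid Policy}\label{sec:fluid}

Let $N=2$ and $r=0$. The \emph{fluid policy} of \cite{AKLL} has switching curve $f(y)=y/\alpha$, with $\alpha$ as in \eqref{eq:alpha}. By Theorem~\ref{th:curve} it is not optimal for $\rho$ close to one. The next theorem shows that its excess cost even has the wrong order of magnitude.

\begin{theorem}\label{th:fluid} {\bf (Cost of the Fluid Policy)}
Let $N=2$ and $r=0$. Under the fluid policy,
\[
\lim_{\rho\to1}\frac JL=d+\gamma(c-d),\qquad\text{where }\ \gamma=\int_0^\infty\frac{u\,e^{-u}}{2+u}\dd u=0.277\ldots
\]
Hence $J/J^*\to1+\gamma(c-d)/d$ if $d>0$, and $J/J^*\to\infty$ if $d=0$.
\end{theorem}

\begin{proof}
Take $h=\sqrt\eps$. Then $\alpha h\to1$, so $hf(t/\eps)\to t$. At the start of a service $Z$ is distributed as $Z^0$. Within a cycle $w_{v+1}=y_v$, while $w\le1$ for the first visit and $y=0$ for the last. By Lemma~\ref{lem:visit},
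\[
\vs{y^2}\le\vs{w^2}\le2\sv X=O(1/\eps).
\]
So \eqref{eq:tight} holds. Let $(P,\nu)$ be a limit pair. Call the first $w$ services of a visit \emph{early} and the others \emph{late}. By Lemma~\ref{lem:visit}, a late service starts with $X<Y/\alpha+1$.

We first determine $\nu$. Let $\chi$ be Lipschitz with compact support in $(0,\infty)$. Then $\sv{\chi(\eps Z)}\to E\chi(\xi)$, and we split the left side into early and late services.

A visit starts with $Z=w$. At each early service, the conditional mean of $|Z-w|$ is at most $\eps w+\sigma\sqrt w$. So the early services contribute
\[
\vs{w\chi(\eps w)}+O\big(\eps^2\vs{w^2}+\eps\vs{w^{3/2}}\big)\ \to\ \int t\chi(t)\dd\nu ,
\]
where we used $\vs{w^{3/2}}^2\le\vs w\,\vs{w^2}=O(1/\eps)$.

For the late services we need $P$. Fix $H,\theta>0$. A visit contains at most $H/h$ early services with $hX\le H$, and visits with $\eps y\ge\theta$ have rate $O(h^2)$. So the early services with $hX\le H$ and $\eps Y\ge\theta$ have rate $O(h)$. It follows that on $\{x<\infty,\ t>0\}$ the measure $P$ comes from late services only, and is concentrated on $x\le t$. By Lemma~\ref{lem:pair}.ii it has no mass on $x=t>0$. By Lemma~\ref{lem:pair}.iii it satisfies \eqref{eq:dens} on $x<t$. At late services $\chi(\eps Z)-\chi(\eps Y)\to0$ uniformly, and $hX$ is bounded when $\chi(\eps Y)\ne0$. So their contribution tends to
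\[
\int_{x<t}\chi(t)\dd P=\int\frac{t^2}{\sigma^2}\chi(t)\dd\nu .
\]
Adding the two contributions, we obtain
\begin{equation}\label{eq:nu}
\Big(t+\frac{t^2}{\sigma^2}\Big)\nu(\mathrm dt)=\Pr(\xi\in\mathrm dt).
\end{equation}

We now compute the cost. After $i$ services of a visit, $0\le X-(w-i)^+\le Y/\alpha+1$ by Lemma~\ref{lem:visit}. Hence
\[
\eps\sv X=\tfrac12\eps\vs{w^2}+O(\sqrt\eps).
\]
Visits with $\eps w\le\theta$ contribute at most $\theta\vs w\le\theta$ to $\eps\vs{w^2}$. Every visit has at least $w/2$ services that start with $Z\ge w/2$. So visits with $\eps w>H$ contribute at most $4E(\eps Z^0;\,\eps Z^0>H/2)$, which is uniformly small for large $H$. Therefore $\eps\vs{w^2}\to\int t^2\dd\nu$, and \eqref{eq:nu} gives
\[
\eps\sv X\to\frac12E\frac{\xi}{1+\xi/\sigma^2}=\frac{\sigma^2}2\gamma .
\]
The limit does not depend on the subsequence. Since $\eps L\to\sigma^2/2$, the result follows from \eqref{eq:cost} and Theorem~\ref{th:main}.
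\end{proof}

\section{Individually Optimal Policies}\label{sec:nash}

In this section $N=2$, $r=0$, $0<d<c$, and the service times are exponential. Consider a deterministic stationary policy, and let $\tau(i,j)$ be the expected time until the busy queue empties, starting from $(X,Y)=(i,j)$. Following \cite{AKLL}, the policy is a \emph{Nash equilibrium policy} if an arrival in state $(i,j)$ with $i\ge1$ joins the idle queue exactly when
\begin{equation}\label{eq:nash}
ci\ge d\,\tau(i,j+1)+cj .
\end{equation}
Such a policy is constructed in \cite{AKLL}. Every policy has $dL\le J\le cL$, and the next theorem places the equilibria at the upper end.

\begin{theorem}\label{th:nash} {\bf (Price of Anarchy)}
Under the assumptions of this section, every Nash equilibrium policy has $J=cL-O(\eps^{-1/2})$. Hence $J/J^*\to c/d$ as $\rho\to1$.
\end{theorem}

\begin{proof}
By \eqref{eq:nash}, an arrival who finds $1\le X\le Y$ joins the busy queue. Suppose that a customer joins the idle queue in state $(i,n-1)$ with $i\ge1$. Then $i\ge n$, and the idle queue holds at least $n$ customers until the busy queue empties. Until then every arrival who finds $X<n$ joins the busy queue. So $\tau(i,n)$ is at least the mean time needed to empty a full $M/M/1/n$ queue:
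\[
\tau(i,n)\ge\sum_{k=1}^n\frac{1-\rho^k}{\eps}\ge\sum_{k=1}^n\frac k{1+\eps k}\ge\frac{n^2}{2(1+\eps n)} .
\]
With $q=2c/d$, \eqref{eq:nash} gives $n^2\le qi(1+\eps n)$, and thus $n\le\sqrt{qi}+q\eps i$. It follows that at all times
\[
Y\le\sqrt{q\hat Z}+q\eps\hat Z,
\]
where $\hat Z$ is the maximum of $Z$ since the system was last empty.

The process $Z$ is an $M/M/1$ queue and is reversible. So in steady state $\hat Z$ is distributed as the maximum of $Z$ until the system next empties. This is at most $Z$ plus the all-time maximum of the free random walk, and each of these has mean $\rho/\eps$. Hence $E\hat Z\le2/\eps$ and $EY=O(\eps^{-1/2})$. Finally, $J=cL-(c-d)EY$, and $J^*/L\to d$ by Theorem~\ref{th:main}.
\end{proof}

\section{Example and Conclusions}\label{sec:con}

Take two queues, exponential service times and no switch-over times, with the costs $c=6$ and $d=1$ used in \cite{AKLL}. Theorem~\ref{th:main} gives $\Delta^*\sim\Lambda(1,1)(1-\rho)^{-2/3}$ with $\Lambda(1,1)\approx6.51$. The table compares four policies in the limit $\rho\to1$. Its second row is the best policy that sees only the position of the server. According to \cite[Section 4]{AKLL}, that policy sends everyone to the idle queue and has mean busy queue length $L/(1+\rho)$.

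\begin{center}
\begin{tabular}{lcc}
\hline
Policy & Fraction in busy queue & $J/J^*$\\
\hline
Nash equilibrium & $1$ & $6$\\
Always join the idle queue & $1/2$ & $3.5$\\
Fluid policy & $0.277$ & $2.39$\\
Safety stock policy & $\sim1.302\,(1-\rho)^{1/3}$ & $1$\\
\hline
\end{tabular}
\end{center}

Information about the queue lengths thus allows a controller to remove, to leading order, the entire surcharge for waiting in the busy queue. Selfish customers with the same information pay all of it.

These results are asymptotic. The leading terms in the last two rows cross only near $\rho=0.99$, so there is no conflict with the good fit of the fluid line found in \cite{AKLL} at $\rho=3/7$.

Several questions remain. When the cheapest positions are not of the form $m,2m,\dots,Mm$, we have found the order of the excess cost but only bounds on its constant. We have not obtained a rate for the $o(1)$ term in Theorem~\ref{th:main}. Finally, if the service time distribution depends on the queue, then routing also changes the load, and the decomposition in Lemma~\ref{lem:dec} no longer applies.

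\begin{thebibliography}{99}

\bibitem{AKLL} I.J.B.F. Adan, V.G. Kulkarni, N. Lee and A.A.J. Lefeber. Optimal routing in two-queue polling systems. arXiv:1608.03070, 2016. Revised version in \emph{Journal of Applied Probability}, 55, 2018.

\bibitem{BM11} M.A.A. Boon, R.D. van der Mei and E.M.M. Winands. Applications of polling systems. \emph{Surveys in Operations Research and Management Science}, 16:67--82, 2011.

\bibitem{BW10} M.A.A. Boon, A.C.C. van Wijk, I.J.B.F. Adan and O.J. Boxma. A polling model with smart customers. \emph{Queueing Systems}, 66:239--274, 2010.

\bibitem{CPR95} E.G. Coffman, A.A. Puhalskii and M.I. Reiman. Polling systems with zero switchover times: a heavy-traffic averaging principle. \emph{Annals of Applied Probability}, 5:681--719, 1995.

\bibitem{FC85} S.W. Fuhrmann and R.B. Cooper. Stochastic decompositions in the $M/G/1$ queue with generalized vacations. \emph{Operations Research}, 33:1117--1129, 1985.

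\bibitem{HDP22} Y. Hu, J. Dong and O. Perry. Asymptotic optimality of the binomial-exhaustive policy for polling systems with large switchover times. \emph{Annals of Applied Probability}, 32, 2022. arXiv:2005.08840.

\bibitem{K61} J.F.C. Kingman. The single server queue in heavy traffic. \emph{Proceedings of the Cambridge Philosophical Society}, 57:902--904, 1961.

\bibitem{KS01} T.G. Kurtz and R.H. Stockbridge. Stationary solutions and forward equations for controlled and singular martingale problems. \emph{Electronic Journal of Probability}, 6, 2001.

\bibitem{LS90} H. Levy and M. Sidi. Polling systems: applications, modeling, and optimization. \emph{IEEE Transactions on Communications}, 38:1750--1760, 1990.

\bibitem{M05} S.P. Meyn. Dynamic safety-stocks for asymptotic optimality in stochastic networks. \emph{Queueing Systems}, 50:255--297, 2005.

\bibitem{MO66} M.H. Miller and D. Orr. A model of the demand for money by firms. \emph{Quarterly Journal of Economics}, 80:413--435, 1966.

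\bibitem{PPY20} E. Perel, N. Perel and U. Yechiali. A polling system with `Join the shortest -- serve the longest' policy. \emph{Computers \& Operations Research}, 114:104809, 2020.

\bibitem{RW98} M.I. Reiman and L.M. Wein. Dynamic scheduling of a two-class queue with setups. \emph{Operations Research}, 46:532--547, 1998.

\bibitem{SC04} M. Sharafali, H.C. Co and M. Goh. Production scheduling in a flexible manufacturing system under random demand. \emph{European Journal of Operational Research}, 158:89--102, 2004.

\bibitem{T86} H. Takagi. \emph{Analysis of Polling Systems}. MIT Press, 1986.

\end{thebibliography}

\end{document}
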